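# On the Edge-Length Threshold for Efficient Approximation in Budgeted Rational Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a linear rational function, under one knapsack constraint, over a down-closed $0/1$ polytope given by a membership oracle. If adjacent vertices differ in at most $\ell$ coordinates, enumeration and LP rounding give a $(1-\epsilon)$-approximation in time $n^{O(\ell/\epsilon)}$. We ask when $1/\epsilon$ can be removed from the exponent, and prove that this is possible exactly for $\ell\le 3$. In that range we give a scheme whose running time is $2^{O(\epsilon^{-1}\log \epsilon^{-1})}$ times a polynomial. For small $\epsilon$, every algorithm needs $n^{\Omega(1/\sqrt\epsilon)}$ oracle queries when $\ell=4$, and $n^{\Omega(\ell/\epsilon)}$ queries when $\ell\ge 8$. We also obtain a fully polynomial scheme when the polytope is defined by a $0/1$ totally unimodular matrix whose edge lengths are bounded by a constant for every integral right-hand side.

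## 1. Introduction

Let $\mathcal F$ be a nonempty family of subsets of $[n]$ that is closed under taking subsets. The subject of this paper is the problem

$$
\begin{aligned}
\text{maximize}\quad & \frac{a_0+\sum_{i\in S}a_i}{c_0+\sum_{i\in S}c_i}\\
\text{subject to}\quad & S\in\mathcal F,\qquad \sum_{i\in S}\alpha_i\le\gamma,
\end{aligned}
\tag{1}
$$

where the data are integers, $c_0>0$, and $a_0,c_i,\alpha_i,\gamma\ge0$. Let $\mathcal Q$ be the convex hull of the incidence vectors of $\mathcal F$. The *length* of an edge of $\mathcal Q$ is the number of coordinates in which its endpoints differ, and $d(\mathcal Q)$ is the largest edge length.

Avadhanula et al. (2016) use this parameter in their work on assortment and display optimization. For $\mathcal Q$ defined by a $0/1$ totally unimodular (TU) matrix with $d(\mathcal Q)\le\ell$, they give a polynomial time approximation scheme (PTAS). It guesses $\lceil\ell/\epsilon\rceil$ items and rounds an LP solution down. Total unimodularity serves only to make $\mathcal Q$ integral, so the method applies to every $\mathcal F$ with short edges. Some hypothesis of this kind is needed. Under the Small Set Expansion Hypothesis, no constant ratio above $1/2$ is achievable for bipartite stable sets (Doron-Arad and Shachnai 2023).

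The guessing step takes time $n^{\Theta(\ell/\epsilon)}$. For which $\ell$ do short edges allow an *efficient* PTAS (EPTAS), with running time $f(\epsilon)$ times a fixed polynomial?

The answer is known for $\ell\le2$, where $\mathcal F$ is a matroid. Doron-Arad et al. (2023a) give an EPTAS for budgeted matroid independent set, and Doron-Arad et al. (2024) rule out a fully polynomial scheme (FPTAS) in the oracle model. Related matroid problems are treated by Hassin and Levin (2004) and Doron-Arad et al. (2026). There are also efficient schemes for matchings and matroid intersection (Doron-Arad et al. 2023b), and an FPTAS for laminar matroids (Doron-Arad et al. 2023c). These algorithms rely on matroid or matching structure. We are not aware of an EPTAS for $\ell=3$, or of a lower bound excluding one for any fixed $\ell$.

**Our Contributions.** We show that the threshold lies between three and four. Table 1 summarizes the results.

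| Bound on $d(\mathcal Q)$ | Upper bound | Lower bound |
|---|---|---|
| $\ell=2$ | EPTAS (known) | no FPTAS (known) |
| $\ell=3$ | EPTAS (Theorem 2) | no FPTAS (from $\ell=2$) |
| $4\le\ell\le7$ | $n^{O(1/\epsilon)}$ | $n^{\Omega(1/\sqrt\epsilon)}$ (Theorem 3) |
| $\ell\ge8$ | $n^{O(\ell/\epsilon)}$ | $n^{\Omega(\ell/\epsilon)}$ (Theorem 3) |

*Table 1. Approximating (1) in the oracle model, for small $\epsilon$.*

The EPTAS rests on a structural result (Theorem 1). If $d(\mathcal Q)\le3$, then any list of items has a sublist of size at most $4q+1$ that contains the first feasible addition to every feasible set of size at most $q$. The lower bounds are unconditional, and they hold even if the algorithm has a linear optimization oracle. For $\ell\ge8$ they show that the exponent of Avadhanula et al. is optimal, up to a constant factor, among schemes that assume only short edges.

The hard polytopes are not given by TU systems. For a $0/1$ TU matrix whose edges are short for *every* right-hand side, we prove that there is an FPTAS (Theorem 4). This covers both applications in Avadhanula et al., with a fixed number of display segments.

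**Notation.** We identify sets with their incidence vectors, and write $w(S)=\sum_{i\in S}w_i$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. The positive and negative parts of $\mathbf w$ are $\mathbf w^+$ and $\mathbf w^-$. For any family $\mathcal B$, we write $d(\mathcal B)$ for the largest edge length of its convex hull, and $\mathcal B^\downarrow$ for the family of all subsets of its members. We call $\alpha_i$ the *cost* of item $i$. The symbol poly denotes a fixed polynomial in the input size.

**Outline.** Section 2 collects basic consequences of short edges. Section 3 gives the EPTAS, Section 4 the lower bounds, and Section 5 the FPTAS.

## 2. Short Edges: Basic Properties

We use two standard facts about polytopes. The graph of every face is connected, and a vertex that is not optimal for a linear objective has a better neighbor. If $H\in\mathcal F$ and $L$ is disjoint from $H$, the family $\{S\subseteq L: S\cup H\in\mathcal F\}$ corresponds to a face of $\mathcal Q$, so it inherits any bound on edge lengths.

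The first lemma says that $\mathcal F$ is $(\ell-1)$-extendible in the sense of Mestre (2006).

**Lemma 1.** *Let $d(\mathcal F)\le\ell$, $X\subseteq Y\in\mathcal F$ and $X\cup Z\in\mathcal F$. There is a set $D\subseteq Y\setminus(X\cup Z)$ with $|D|\le(\ell-1)|Z\setminus Y|$ and $(Y\setminus D)\cup Z\in\mathcal F$.*

*Proof.* Enlarge $X$ to include $Z\cap Y$, and take $z\in Z\setminus Y$. The feasible sets between $X$ and $Y+z$ form a face containing $Y$ and $X+z$. Since $Y$ does not maximize $x_z$ on this face, it has a neighbor $Y'$ there that contains $z$. This neighbor omits at most $\ell-1$ items of $Y$, none of them in $X$. Repeat with $X+z$ and $Y'$. □

**Lemma 2.** *Let $d(\mathcal F)\le\ell$. With a membership oracle, the following can be done in time $n^{O(\ell)}\,\mathrm{poly}$.*

*(a) Maximize a linear function over $\mathcal F$.*

*(b) Given profits $\mathbf p\ge0$, find $S\in\mathcal F$ with $\alpha(S)\le\gamma$ whose profit is within $\ell\max_ip_i$ of the best such set.*

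*Proof.* Testing all sets within distance $\ell$ of a feasible set either improves it or proves it optimal. For $0/1$ polytopes, optimization reduces to polynomially many such steps (Schulz et al. 1995). This proves (a), for any family with a known member.

By the equivalence of optimization and separation (Grötschel et al. 1988), we can then find an optimal vertex of $\mathcal Q\cap\{\boldsymbol\alpha^T\mathbf x\le\gamma\}$. As in Avadhanula et al. (2016), it is a vertex of $\mathcal Q$ or lies on an edge, so at most $\ell$ coordinates are fractional. Rounding these down proves (b). □

The ratio is handled by the parametric reduction of Megiddo (1979) and Hashizume et al. (1987).

**Lemma 3.** *A $(1-\epsilon)^2$-approximation for (1) can be obtained from $\mathrm{poly}/\epsilon$ calls to a $(1-\epsilon)$-approximation algorithm for*

$$
\mathrm{OPT}=\max\{p(S): S\in\mathcal F,\ \alpha(S)\le\gamma\},\qquad \mathbf p\ge0. \tag{2}
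$$

*Proof.* Let $R^*$ be the optimal value of (1). If $R^*=0$, the empty set is optimal. Otherwise $|\log R^*|\le\mathrm{poly}$, so a geometric grid of size $\mathrm{poly}/\epsilon$ contains some $\lambda\in[(1-\epsilon)R^*,R^*]$.

For $\mathbf p=(\mathbf a-\lambda\mathbf c)^+$ we have $\mathrm{OPT}\ge\lambda c_0-a_0$. After items of zero profit are discarded, the returned set satisfies $a(S)-\lambda c(S)\ge(1-\epsilon)(\lambda c_0-a_0)$. Since $a_0,c(S)\ge0$, this gives $a_0+a(S)\ge(1-\epsilon)\lambda(c_0+c(S))$. □

From now on we work with (2), which is also a special case of (1). Guessing the $\lceil\ell/\epsilon\rceil$ most profitable items of an optimum and applying Lemma 2(b) to the less profitable items recovers the $n^{O(\ell/\epsilon)}$ bound in Table 1.

## 3. Edges of Length Three: An EPTAS

Length three already allows one item to be traded for two. For example, give each product size one or two, and let $\mathcal F$ consist of the sets of total size at most $K$. If $|S\triangle S'|\ge4$, we can either trade one item between the two sets for one or two items of equal total size, or move one item from the fuller set to the other. The result is a different feasible pair with the same midpoint, so $d(\mathcal F)\le3$.

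In this example, adding a large product to $K$ small ones creates $K$ minimal infeasible sets. In a matching or an intersection of two matroids, adding an item creates at most two.

### 3.1. Representative Items

**Theorem 1.** *Let $\mathcal F$ be down-closed with $d(\mathcal F)\le3$, and let $q\ge0$ be an integer. Given a membership oracle and an ordered list of distinct items, one can compute in polynomial time a set $R$ of at most $4q+1$ of them with the following property. For every $X\in\mathcal F$ with $|X|\le q$, the first listed item $e\notin X$ with $X+e\in\mathcal F$, if there is one, belongs to $R$.*

For a matroid, one keeps the items that increase the rank of the preceding part of the list. We will prove Theorem 1 by replacing the rank with

$$
\rho(U)=\max_{S\in\mathcal F}\ \bigl(3|S\cap U|+|S\setminus U|\bigr).
$$

This function is integer valued and nondecreasing, and it does not depend on $X$.

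**Lemma 4.** *Let $d(\mathcal F)\le3$ and $e\notin U\cup X$. Suppose that $X+e\in\mathcal F$ and that $X+u\notin\mathcal F$ for every $u\in U\setminus X$. Then $\rho(U+e)>\rho(U)$.*

*Proof.* Let $E=[n]-e$. For $\mathbf w\in\mathbb R^E$ define

$$
\begin{aligned}
h_0(\mathbf w)&=\max\{w(S):S\subseteq E,\ S\in\mathcal F\},\\
h_1(\mathbf w)&=\max\{w(S):S\subseteq E,\ S+e\in\mathcal F\},
\end{aligned}
$$

and let $\theta=h_0-h_1$. This is a continuous function. It is the weight at which $e$ enters an optimal solution.

If $e$ is given weight $\theta(\mathbf w)$, the optimal face contains sets with and without $e$. Its graph is connected, so it has an edge joining some $S$ to some $S'+e$, where $S,S'\subseteq E$. Then $|S\triangle S'|\le2$ and $\theta(\mathbf w)=w(S)-w(S')$. Hence, at every point, the function $\phi(\lambda,\mathbf w)=\lambda-\theta(\mathbf w)$ equals one of the finitely many linear functions

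$$
\phi_{\mathbf g}(\lambda,\mathbf w)=\lambda-\mathbf g^T\mathbf w,\qquad \mathbf g\in\{0,\pm1\}^E,\quad \|\mathbf g\|_1\le2 .
$$

Call a directed segment in $(\lambda,\mathbf w)$-space *safe* if no $\phi_{\mathbf g}$ is strictly decreasing along it and has a zero on it. If $\phi>0$ at the start of a safe segment, then $\phi>0$ throughout. Otherwise, consider the first zero of $\phi$. Some $\phi_{\mathbf g}$ agrees with $\phi$ at earlier points arbitrarily close to this zero. That function is positive at those points and vanishes at the zero, which contradicts safety.

Start with $\lambda=1$, and with weights $n$ on $X$, $1$ on $U\setminus X$, and $1/n$ elsewhere. The weights outside $X$ sum to less than $n$. A set attaining $h_0$ therefore contains $X$, and so it contains no item of $U\setminus X$. Thus $h_0<n|X|+1\le h_1+1$, which means $\phi>0$. Now follow three segments.

1. Raise $\lambda$ and the weights on $U\setminus X$ together from $1$ to $n$.
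2. Raise $\lambda$ and the weights on all of $U$ together from $n$ to $3n$.
3. Raise the weights outside $U\cup X$ from $1/n$ to $n$.

On each of the first two segments, the weights on some set $V$ equal $\lambda$ and the others are fixed. The slope of $\phi_{\mathbf g}$ is $1-g(V)$. It is negative only if $g(V)=2$, and then $\phi_{\mathbf g}=-\lambda$ has no zero.

On the third segment,

$$
\phi_{\mathbf g}=3n\,(1-g(U))-\sum_{i\notin U}g_iw_i,\qquad 0<w_i\le n\ \text{ for } i\notin U .
$$

If $g(U)\ne1$, then $|\phi_{\mathbf g}|\ge n$. If $g(U)=1$, then $\mathbf g$ has at most one nonzero entry outside $U$. In that case $\phi_{\mathbf g}$ is either identically zero or equal to some $\pm w_i$, which never vanishes.

All three segments are safe, so $\phi>0$ at the end. Dividing by $n$, we get $h_0<h_1+3$ for the weights equal to $3$ on $U$ and $1$ elsewhere. For these weights,

$$
\rho(U+e)\ge h_1+3>\max\{h_0,\,h_1+1\}=\rho(U). \qquad □
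$$

*Proof of Theorem 1.* Evaluate $\rho$ on each prefix of the list using Lemma 2(a). Let $R$ consist of the first $4q+1$ items at which $\rho$ increases, or all of them if there are fewer.

Take $X$ and $e$ as in the theorem, and let $U$ be the set of items preceding $e$. By Lemma 4, $\rho$ increases at $e$. For any feasible $S\subseteq U$, Lemma 1 lets us add $X$ to $S$ after deleting at most $2|X\setminus S|$ items. Every item of $S\setminus X$ must be deleted, because none can be added to $X$. Hence $|S|\le2q$, and so $\rho(U)\le\rho(\emptyset)+4q$. At most $4q$ increases precede $e$, which gives $e\in R$. □

The theorem fails at length four, even for $q=1$. If the maximal feasible sets are disjoint pairs $\{x_i,e_i\}$, then no item of the list $e_1,e_2,\ldots$ can be omitted.

### 3.2. The Approximation Scheme

We use Theorem 1 within the representative-set framework of Doron-Arad et al. (2023a). Profitable items are guessed from a small set, and the LP supplies the rest.

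First delete every item that is not a feasible solution of (2) by itself. Then $p_{\max}\le\mathrm{OPT}\le np_{\max}$, and we may assume $p_{\max}>0$.

**Algorithm 1** (EPTAS for (2))

1. Set $k=\lceil6/\epsilon\rceil$ and $q=4k^2$. Perform Steps 2–4 for each $\tau=2^jp_{\max}$ with $0\le j\le\log_2n$.
2. Call item $i$ *heavy* if $p_i>\tau/k$, and *light* otherwise. Divide the heavy items into classes according to $\lfloor k^2p_i/\tau\rfloor$.
3. Sort each class by nondecreasing cost and apply Theorem 1 to it. Let $R$ be the union of the resulting sets.
4. For each $H\subseteq R$ that is feasible for (2) and has $|H|\le2k$, extend $H$ by light items using Lemma 2(b) with budget $\gamma-\alpha(H)$.
5. Return the best solution found.

**Theorem 2.** *Let $\mathcal F$ be down-closed, given by a membership oracle, with $d(\mathcal F)\le3$. For $0<\epsilon\le1/2$, a $(1-\epsilon)$-approximate solution of (1) can be computed in time $2^{O(\epsilon^{-1}\log\epsilon^{-1})}\,\mathrm{poly}$.*

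*Proof.* By Lemma 3, it suffices to analyze Algorithm 1. There are at most $k^2$ classes, so $|R|=O(k^4)$ and Step 4 examines $k^{O(k)}$ sets.

Consider the iteration with $\tau\le\mathrm{OPT}<2\tau$. Let $Y$ be optimal and let $H_0$ be its set of heavy items, so that $|H_0|<2k$. Let $P\supseteq H_0$ consist of the $q$ most profitable items of $Y$, or of all of $Y$ if $|Y|<q$.

Starting from $P$, process the items $e\in H_0\setminus R$ one at a time. Remove $e$ and insert the first item of its class that can be added to the remaining set. Such an item exists, since $e$ qualifies. It costs no more than $e$, and it belongs to $R$ by Theorem 1. We obtain $H\subseteq R$ with $|H|=|H_0|$ and

$$
(P\setminus H_0)\cup H\in\mathcal F,\qquad \alpha(H)\le\alpha(H_0),\qquad p(H)\ge p(H_0)-2\tau/k .
$$

Apply Lemma 1 to $P\setminus H_0\subseteq Y\setminus H_0$ with $Z=H$. It gives $D\subseteq Y\setminus P$ with $|D|\le4k$ such that $H\cup(Y\setminus(H_0\cup D))\in\mathcal F$. This set also respects the budget. Each item of $Y\setminus P$ has profit at most $\mathrm{OPT}/q$, so $p(D)\le\mathrm{OPT}/k$.

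Thus $H$ has a feasible extension by light items with total profit at least $(1-3/k)\mathrm{OPT}$. Step 4 loses at most a further $3\tau/k$. The output has profit at least $(1-6/k)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. □

## 4. Longer Edges: Lower Bounds

In this section an algorithm may query any weight vector and receive a maximum weight member of $\mathcal F$. Such a query can simulate a membership query.

**Theorem 3.** *Fix $\ell$ and $0<\epsilon\le1/300$. Consider a randomized algorithm that finds a $(1-\epsilon)$-approximate solution of (2), with probability at least $1/2$, for every down-closed $\mathcal F$ with $d(\mathcal F)\le\ell$. Its worst-case number of queries is*

*(a) $\Omega(n^{1/\sqrt\epsilon})$ if $\ell\ge4$;*

*(b) $\Omega(n^{\ell/(100\epsilon)})$ if $\ell\ge8$.*

*The implied constants depend on $\ell$ and $\epsilon$.*

We remove the sets whose cost is at or near the budget, and then restore one of them secretly. This idea comes from the $\Pi$-matroids of Doron-Arad et al. (2024). To exclude an EPTAS, we need the number of hiding places to grow while $\epsilon$ stays fixed and the edges stay short. We first prove two general lemmas.

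**Lemma 5.** *For every nonempty family $\mathcal B$, we have $d(\mathcal B^\downarrow)\le\max\{1,d(\mathcal B)\}$.*

*Proof.* Let $S,S'$ be adjacent in $\mathcal B^\downarrow$, and choose $\mathbf w$ for which they are the only maximizers. If one of them contains an item of nonpositive weight, deleting that item must give the other, and the edge has length one.

Otherwise let $P=\{i:w_i>0\}$. The maximizers of $\mathbf w^+$ over $\mathcal B$ are the sets $B$ with $B\cap P=S$ or $B\cap P=S'$, and both kinds occur. They are the vertices of a face, so two of different kinds are adjacent. Their distance is at least $|S\triangle S'|$. □

**Lemma 6.** *Let $\mathcal B$ and $\mathcal H$ be nonempty families with the following properties.*

*(i) $d(\mathcal B\cup\mathcal H')\le\ell$ for every $\mathcal H'\subseteq\mathcal H$.*

*(ii) Every member of $\mathcal H$ respects the budget and has profit $V$. Every member of $\mathcal B^\downarrow$ that respects the budget has profit less than $(1-\epsilon)V$.*

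*Then an algorithm as in Theorem 3 needs at least $|\mathcal H|/(2(n+1)^\ell)-1$ queries.*

*Proof.* Choose $Y\in\mathcal H$ uniformly and let $\mathcal F=(\mathcal B\cup\{Y\})^\downarrow$. By Lemma 5, $d(\mathcal F)\le\ell$. Say that a query $\mathbf w$ *reveals* $Y$ if $w^+(Y)>\max_{B\in\mathcal B}w^+(B)$. A query that does not reveal $Y$ can be answered by a fixed oracle for $\mathcal B^\downarrow$, and we answer it that way.

Fix $\mathbf w$ and a maximizer $B$ of $\mathbf w^+$ over $\mathcal B$. If $Y$ is revealed, then $B$ has a better neighbor in $\mathcal B\cup\{Y\}$, which must be $Y$. So $|B\triangle Y|\le\ell$, and one query reveals at most $(n+1)^\ell$ members of $\mathcal H$.

Suppose the algorithm makes at most $T$ queries, and let it finish by also querying the incidence vector of its output. A successful output lies outside $\mathcal B^\downarrow$, so this last query reveals $Y$. For fixed random bits, the sequence of queries does not depend on $Y$ until $Y$ is revealed. The success probability is therefore at most $(T+1)(n+1)^\ell/|\mathcal H|$. □

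In both constructions below, $p_i=1+\alpha_i$. The integer $k$ depends only on $\ell$ and $\epsilon$, while $N$ tends to infinity.

### 4.1. Edges of Length Four

*Proof of Theorem 3(a).* Let $k=\lfloor\sqrt{2/\epsilon}-3/2\rfloor$. Take $N$ items of each cost $1,\ldots,k$, and set $\gamma=k(k+1)/2$. Define

$$
\mathcal B=\{S:|S|=k,\ \alpha(S)\ne\gamma\},\qquad
\mathcal H=\{S: S\text{ has exactly one item of each cost}\}.
$$

Members of $\mathcal H$ have profit $V=k+\gamma<1/\epsilon$. A member of $\mathcal B^\downarrow$ within the budget has either fewer than $k$ items or cost below $\gamma$. Its profit is at most $V-1<(1-\epsilon)V$, so (ii) holds.

For (i), let $S,S'$ be the only maximizers of some $\mathbf w$ over $\mathcal B\cup\mathcal H'$, and suppose $|S\setminus S'|\ge3$. Any other $k$-set of weight at least $w(S)$ lies outside $\mathcal B$, and hence has cost $\gamma$.

Pair the items of $S\setminus S'$ with those of $S'\setminus S$. After exchanging the names $S$ and $S'$ if necessary, two pairs $(i,j)$ and $(i',j')$ satisfy $w_j\ge w_i$ and $w_{j'}\ge w_{i'}$. The sets

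$$
S-i+j,\qquad S-i'+j',\qquad S-i-i'+j+j'
$$

then all have cost $\gamma$. Consequently $\alpha(S)=\gamma+\gamma-\gamma=\gamma$. Thus $S\in\mathcal H$, and its items have distinct costs.

Now fix $j\in S'\setminus S$. For each $i\in S\setminus S'$, one of $S-i+j$ and $S'-j+i$ has weight at least $w(S)$, and therefore has cost $\gamma$. It follows that

$$
\alpha_i\in\{\alpha_j,\ \alpha_j+\gamma-\alpha(S')\}.
$$

This is impossible for three distinct costs. So $|S\triangle S'|\le4$.

We have $n=kN$ and $|\mathcal H|=N^k$. Lemma 6 gives $\Omega(n^{k-4})$ queries, and $k-4\ge\sqrt{2/\epsilon}-13/2\ge1/\sqrt\epsilon$. □

### 4.2. The Optimal Exponent

*Proof of Theorem 3(b).* Let $h=\lfloor(\ell+8)/16\rfloor$, so that $16h-8\le\ell\le23h$. Let $k$ be the largest integer strictly below $h/(3\epsilon)$. Take $k$ disjoint blocks. Each has red items $u_1,\ldots,u_N$ of cost one and blue items $v_1,\ldots,v_N$ of cost zero. The budget is $\gamma=k$.

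A *letter* in a block is any two red items, any two blue items, or a *mixed* pair $\{u_i,v_i\}$ with equal indices. A *word* is a union of one letter from each block. Its *level* is its number of red items minus $k$. Let $\mathcal B$ consist of the words whose level has absolute value at least $h$. Let $\mathcal H$ consist of the $N^k$ words in which every letter is mixed.

Members of $\mathcal H$ have profit $V=3k$. A word of level at most $-h$ has profit at most $3k-h$. A word of level at least $h$ has at most $k-h$ blue items, so its subsets within the budget also have profit at most $3k-h$. Since $h>3k\epsilon$, (ii) holds.

For (i), we associate a *move* with two distinct letters $A,A'$ of a block. It is a nonzero vector $\mathbf g$ such that $A+\mathbf g$ and $A'-\mathbf g$ are both letters.

- If $A=\{u_i,v_i\}$ and $A'=\{u_j,v_j\}$, the move exchanges $v_i$ and $u_j$. The new letters are $\{u_i,u_j\}$ and $\{v_i,v_j\}$.
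- In every other case, $\mathbf g=A'-A$.

Whenever $A$ or $A'$ is mixed, the move changes the number of red items by exactly one.

Let $S,S'$ be the only maximizers of some $\mathbf w$ over $\mathcal B\cup\mathcal H'$, and suppose they differ in at least $4h-1$ blocks. After exchanging their names and negating the moves if necessary, $2h$ of the corresponding moves have $\mathbf w^T\mathbf g\ge0$.

Apply any nonempty subset of these $2h$ moves to $S$. The resulting word has weight at least $w(S)$. It differs from $S$, and it differs from $S'$ because $4h-1>2h$. It is therefore outside $\mathcal B$, so its level lies strictly between $-h$ and $h$. We derive a contradiction in each case.

- If $S\in\mathcal H$, each move changes the level by $\pm1$. Some $h$ of them have the same sign, and together they reach level $\pm h$.
- If $S$ has level at least $h$, each move lowers the level by at least one. The first leads to a level of at most $h-1$, so all $2h$ together lead to a level of at most $-h$.
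- If $S$ has level at most $-h$, the symmetric argument applies.

Adjacent words thus differ in at most $4h-2$ blocks, and hence in at most $16h-8\le\ell$ items.

Since $n=2kN$, Lemma 6 gives $\Omega(n^{k-\ell})$ queries. Finally, $k-\ell\ge\ell/(69\epsilon)-1-\ell\ge\ell/(100\epsilon)$. □

**Remark.** The oracle can be replaced by a formula. Given a 3-CNF formula with $\nu$ variables, take $N=2^{\lceil\nu/k\rceil}$, read the members of $\mathcal H$ as truth assignments, and let $\mathcal H'$ be the satisfying ones. By (ii), a $(1-\epsilon)$-approximation over $(\mathcal B\cup\mathcal H')^\downarrow$ decides satisfiability. By (i) and the proof of Lemma 2(a), each query can be answered in time $n^{O(\ell)}\,\mathrm{poly}$. Under the Exponential Time Hypothesis, both exponents therefore persist up to constant factors, for deterministic algorithms and sufficiently small $\epsilon$.

## 5. Application: Totally Unimodular Constraints

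For a $0/1$ TU matrix $\mathbf A$ and an integral vector $\mathbf b\ge0$, let $\mathcal Q(\mathbf b)=\{\mathbf x\in[0,1]^n:\mathbf A\mathbf x\le\mathbf b\}$.

In the applications of Avadhanula et al. (2016), the bound on edge lengths does not depend on $\mathbf b$. It is two for a cardinality constraint. For joint assortment and display optimization with $m$ segments it is $2m$, since an edge corresponds to a path or cycle in the product–segment graph. Such uniform bounds give more than an EPTAS.

**Theorem 4.** *Fix $\ell\ge1$. Problem (1) has an FPTAS on polytopes $\mathcal Q(\mathbf b)$ given by a $0/1$ TU matrix $\mathbf A$ that satisfies $d(\mathcal Q(\mathbf b'))\le\ell$ for every integral $\mathbf b'\ge0$.*

We use two published results. For every planar multigraph $G$, binary matroids with no $M(G)$ minor have branch-width bounded by a constant depending only on $G$ (Geelen et al. 2007). For fixed $\kappa$, a branch decomposition of width at most $\kappa$ of a represented binary matroid can be found in polynomial time if one exists (Hliněný and Oum 2008).

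*Proof.* Let $M$ be the column matroid of $[\mathbf A\ \ \mathbf I]$. By total unimodularity, it is the same over $\mathbb R$ and over $GF(2)$.

*Every circuit of $M$ contains at most $\ell$ columns of $\mathbf A$.* A circuit is the support of a vector $(\mathbf g,-\mathbf A\mathbf g)$ with entries in $\{0,\pm1\}$. Let $\mathbf b'$ be the coordinatewise maximum of $\mathbf A\mathbf g^+$ and $\mathbf A\mathbf g^-$. Consider the face of $\mathcal Q(\mathbf b')$ on which $x_i=0$ whenever $g_i=0$, and row $j$ is tight whenever $(\mathbf A\mathbf g)_j=0$. It contains $\mathbf g^+$ and $\mathbf g^-$.

If $\mathbf u$ is the difference of two points of this face, then $(\mathbf u,-\mathbf A\mathbf u)$ is supported on the circuit, so $\mathbf u$ is a multiple of $\mathbf g$. The face is therefore an edge, and its length is $\|\mathbf g\|_1\le\ell$.

*The branch-width of $M$ is bounded.* Let $G$ be a cycle of length $t=\ell+2$ with every edge doubled. Suppose $M(G)=M/C\setminus D$, where we may take $C$ independent. Each binary cycle of $M(G)$ extends by a unique subset of $C$ to a binary cycle of $M$. This map is linear and injective, and it takes circuits to circuits.

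The $2^t$ Hamiltonian circuits of $G$ form an affine space of dimension $t$. A binary cycle of $M$ is determined by the columns of $\mathbf A$ that it contains. Restricting the extended circuits to these columns thus gives a $t$-dimensional affine subspace of $GF(2)^n$. Such a subspace has $t$ free coordinates, so it contains a vector with at least $t>\ell$ ones. This is a contradiction. Hence $M$ has branch-width at most some $\kappa=\kappa(\ell)$.

*Dynamic programming.* We follow Cunningham and Geelen (2007), with the usual knapsack scaling. Fix $x_i=0$ for items that are infeasible by themselves. Replace each remaining profit by $\lfloor np_i/(\epsilon p_{\max})\rfloor$, where $p_{\max}$ is the largest remaining profit, assumed positive. This loses at most $\epsilon\,\mathrm{OPT}$. We may assume $b_j\le n$ for all $j$, and write the constraints as $\mathbf A\mathbf x+\mathbf s=\mathbf b$ with $s_j\in\{0,\ldots,n\}$.

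Root the branch decomposition. At a node, let $E_1$ be the columns below it and let $E_2$ be the others. In any feasible solution, the contribution of $E_1$ to $\mathbf A\mathbf x+\mathbf s$ has entries in $\{0,\ldots,n\}$ and lies in

$$
\operatorname{span}(E_1)\cap\bigl(\mathbf b-\operatorname{span}(E_2)\bigr).
$$

This affine space has dimension at most $\kappa$, so it contains at most $(n+1)^\kappa$ such vectors.

For each such vector and each scaled profit, store the least cost of an assignment to $E_1$ that attains both. A node's table is obtained by adding pairs of entries from its children's tables and discarding the vectors that are not of the above kind. At the root, choose the most profitable entry with vector $\mathbf b$ and cost at most $\gamma$. The running time is polynomial in the input size and $1/\epsilon$. Lemma 3 completes the proof. □

Two questions remain open. For $4\le\ell\le7$, our bounds place the optimal exponent between $\Omega(1/\sqrt\epsilon)$ and $O(1/\epsilon)$. For $\ell\ge4$, we do not know whether a TU description gives an EPTAS when edges are short only for the given right-hand side.
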